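# Sharp lower bounds for the domain of the Greenberg-Pierskalla subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa characterized the solution set of an upper semicontinuous essentially quasiconvex program by the Greenberg-Pierskalla subdifferential. They also gave an example in which this subdifferential is empty at a solution when upper semicontinuity is dropped.

We determine how small the domain of the subdifferential of a real-valued quasiconvex function can be. For every $n\ge3$ we construct a quasiconvex function on $\mathbb R^n$, with bounded sublevel sets and no local minimizer, whose subdifferential is empty everywhere. In the plane the domain is always infinite, and it can be countable. For lower semicontinuous functions on $\mathbb R^n$ it always has infinite length, and it can be exactly the union of the coordinate axes. By contrast, for quasiconvex functions that are also semistrictly quasiconvex, the domain has full measure. In that case the characterizations hold whenever some solution lies outside a null set depending only on the objective.

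**Keywords** quasiconvex programming · solution set · Greenberg-Pierskalla subdifferential · Hausdorff measure

## 1 Introduction

Mangasarian [6] showed that the solution set of a convex program can be recovered from one solution and the subdifferential of the objective. Suzuki and Kuroiwa [14] extended this to essentially quasiconvex programs. They used the subdifferential of Greenberg and Pierskalla [4] and an optimality condition of Penot [7]. Later work treats objectives that are not essentially quasiconvex [15], differentiable objectives [5], and inequality constraints [12, 13].

The characterizations in [14, 15] assume upper semicontinuity, which makes strict sublevel sets open and so provides a subgradient at every point. Example 1 of [14] shows that this assumption cannot simply be deleted. However, the function in that example is not lower semicontinuous, and its subdifferential is empty only on a half-line. Moreover, every real-valued quasiconvex function on $\mathbb R^n$ is differentiable almost everywhere [1, 9]. One may therefore hope that the results of [14] survive at most points, at least for lower semicontinuous objectives. We know of no earlier result that decides this.

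We show that the hope is false, and we find the exact extent of the failure. Let $D(f)$ be the set of points at which a quasiconvex function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, has a Greenberg-Pierskalla subgradient.

| Assumption | Always true | Attained by an essentially quasiconvex $f$ |
|---|---|---|
| $n\ge3$ | no lower bound | $D(f)=\emptyset$ |
| $n=2$ | $D(f)$ is infinite | $D(f)$ is countable |
| $f$ lower semicontinuous | $D(f)$ has infinite length | $D(f)$ is a union of $n$ lines |
| $f$ semistrictly quasiconvex | $\mathbb R^n\setminus D(f)$ has $\sigma$-finite $(n-1)$-dimensional measure | $\mathbb R^n\setminus D(f)$ is a hyperplane |

The first row is the main result. Equivalently, there is a real-valued quasiconvex function on $\mathbb R^3$ that attains its infimum on no closed half-space.

Section 2 collects notation, known theorems and two lemmas. Section 3 proves the first two rows of the table. Sections 4 and 5 treat lower semicontinuous and semistrictly quasiconvex functions. Section 6 relates the results to earlier work.

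## 2 Preliminaries

Throughout, $n\ge2$ and all functions are real-valued on $\mathbb R^n$. We write cl, int, ri, bd, conv and aff for closure, interior, relative interior, boundary, convex hull and affine hull. The normal cone of a convex set $F$ at $x$ is $N_F(x)$, and $\mathcal H^k$ is $k$-dimensional Hausdorff outer measure. We abbreviate upper and lower semicontinuous to usc and lsc. Put
$$L(f,\le,t)=\{y\mid f(y)\le t\},\qquad L(f,<,t)=\{y\mid f(y)<t\},\qquad L_x=L(f,<,f(x)).$$

A function $f$ is *quasiconvex* if all the sets $L(f,\le,t)$ are convex. It is *essentially quasiconvex* if, in addition, every local minimizer is global. It is *semistrictly quasiconvex* if $y\in L_x$ implies $[y,x)\subset L_x$. The Greenberg-Pierskalla subdifferential and its domain are
$$\partial^{GP}f(x)=\{v\mid \langle v,y-x\rangle<0\ \text{ for all } y\in L_x\},\qquad D(f)=\{x\mid \partial^{GP}f(x)\neq\emptyset\}.$$
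Thus $x\in D(f)$ exactly when $x$ minimizes $f$ over some closed half-space.

For a convex set $F$, let $S$ be the set of minimizers of $f$ over $F$. Given $\bar x\in S$ and $x_0\in\operatorname{ri}S$, define
$$\begin{aligned}
S_1&=\{x\in F\mid \exists v\in\partial^{GP}f(\bar x)\cap\partial^{GP}f(x),\ \langle v,x-\bar x\rangle=0\},\\
S_3&=\{x\in F\mid \partial^{GP}f(x_0)\subset\partial^{GP}f(x),\ \exists v\in\partial^{GP}f(x_0),\ \langle v,x-x_0\rangle=0\},\\
S_5&=\{x\in F\mid \exists v\in\partial^{GP}f(x),\ \langle v,x-\bar x\rangle=0\}.
\end{aligned}$$
Replacing "$=0$" by "$\le0$" defines $S_2$, $S_4$ and $S_6$, respectively.

**Theorem 1** [14, Theorems 5, 7, 8] *Let $f$ be essentially quasiconvex, $F$ convex, $\bar x\in S$ and $x_0\in\operatorname{ri}S$. Then*

(i) *$\partial^{GP}f(x_0)\subset\partial^{GP}f(x)$ for all $x\in S$.*

*If $f$ is also usc, then*

(ii) *a point $x\in F$ belongs to $S$ if and only if $0\in\partial^{GP}f(x)+N_F(x)$;*

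(iii) *$S=S_1=\dots=S_6$.*

We also use two classical theorems.

**Theorem 2** (Ewald, Larman and Rogers [3]; see [10, Section 2.3]) *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. The unit vectors parallel to nondegenerate segments in $\operatorname{bd}K$ form a set of $\sigma$-finite $\mathcal H^{d-2}$ measure.*

**Theorem 3** (Sierpiński [11]) *If a compact connected metric space is a countable union of pairwise disjoint closed sets, then at most one of them is nonempty.*

The first lemma is our tool for proving that a subdifferential is empty.

**Lemma 1** *Let $P$ be an $n$-dimensional polytope with $x\in P$ and $\operatorname{int}P\subset L_x$. If the smallest face of $P$ containing $x$ meets $L_x$, then $x\notin D(f)$.*

*Proof* Suppose that $v\in\partial^{GP}f(x)$. Then $\langle v,y-x\rangle\le0$ on $P=\operatorname{cl}\operatorname{int}P$. Since $x$ lies in the relative interior of its smallest face, $\langle v,y-x\rangle=0$ on that face. So the face cannot meet $L_x$. ∎

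The second lemma rests on a fact about lines through boundary segments of a convex body. As we recall, this fact is due to B. A. Ivanov (see the notes to [10, Section 2.3]). We deduce it from Theorem 2.

**Lemma 2** *For each quasiconvex $f$ there is a set $E(f)$ of $\sigma$-finite $\mathcal H^{n-1}$ measure with the following property. Let $x\notin E(f)$, and let $v\ne0$ satisfy $\langle v,y-x\rangle\le0$ for all $y\in L_x$. Then*
$$x\notin\operatorname{aff}M,\qquad\text{where } M=\{y\in L_x\mid\langle v,y-x\rangle=0\}.$$

*Proof* For a compact convex set $K\subset\mathbb R^n$, let $\Lambda(K)$ be the union of all lines that contain a nondegenerate segment of $\operatorname{bd}K$. We claim that $\Lambda(K)$ has $\sigma$-finite $\mathcal H^{n-1}$ measure.

If $\operatorname{int}K=\emptyset$, then $\Lambda(K)$ lies in a hyperplane. Otherwise, put $\hat K=\operatorname{conv}(\{0\}\cup(K\times\{1\}))\subset\mathbb R^{n+1}$. Let $x$ lie on the line through a segment $[y,z]\subset\operatorname{bd}K$. The triangle with vertices $0$, $(y,1)$, $(z,1)$ lies in $\operatorname{bd}\hat K$ and contains a segment parallel to $(x,1)$. The map $(x,1)/\|(x,1)\|\mapsto x$ is locally Lipschitz, so Theorem 2 with $d=n+1$ proves the claim.

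For $q\in\mathbb Q$ and $j\in\mathbb N$, put $K_{q,j}=\{y\in\operatorname{cl}L(f,<,q)\mid\|y\|\le j\}$. Define $E(f)=\bigcup_{q,j}\Lambda(K_{q,j})$.

Suppose that $x\in\operatorname{aff}M$, and take $y\in\operatorname{ri}M$. Then $y\ne x$, and $z=y+\varepsilon(x-y)\in M$ for small $\varepsilon>0$. Choose a rational $q$ with $\max\{f(y),f(z)\}<q<f(x)$. For large $j$, the segment $[y,z]$ lies in $K_{q,j}$ and in a hyperplane supporting it. Hence $x\in E(f)$. ∎

## 3 A quasiconvex function without subgradients

We exhaust $\mathbb R^n$ by simplices, turning one facet at a time about an $(n-2)$-dimensional face. This face contains points of smaller value, so Lemma 1 applies on the turning facet. The difficulty lies in the vertices and the new edges. We postpone each vertex until it has ceased to be a vertex, and we give each new open edge values without a minimum.

Let $T=\operatorname{conv}\{a,b,y_1,\dots,y_{n-1}\}$ be an $n$-simplex with any labelling of its vertices. We call
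$$T'=\operatorname{conv}\{a,b',y_1,\dots,y_{n-1}\},\qquad b'=2b-a,$$
an *elementary extension* of $T$.

**Lemma 3** *There are $n$-simplices $T_m$, $m\in\mathbb Z$, such that*

(i) *$T_{m+1}$ is an elementary extension of $T_m$;*

(ii) *$\bigcup_m\operatorname{int}T_m=\mathbb R^n$ and $\bigcap_mT_m=\{0\}$;*

(iii) *$0$ is a vertex of $T_m$ for all $m\le0$.*

*Proof* A homothety of ratio 2 centered at a vertex is a succession of $n$ elementary extensions. Let $T_0=\operatorname{conv}\{0,e_1,\dots,e_n\}$. For $m\le0$, use the center $0$ to interpolate between the simplices $T_{-nj}=2^{-j}T_0$, $j\ge0$.

For $m>0$, use the vertices in cyclic order as centers. To see that these simplices exhaust $\mathbb R^n$, put $\ell_i(x)=x_i$ for $1\le i\le n$ and $\ell_0(x)=-\sum_ix_i$. After each homothety the simplex has the form $\{x\mid\ell_i(x)\ge-c_i,\ 0\le i\le n\}$ with $\sum_jc_j\ge1$. The homothety centered at the vertex opposite the $i$th facet adds $\sum_jc_j$ to $c_i$ and fixes the other constants. So every $c_i$ tends to infinity. ∎

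For an elementary extension, write the points of $T'$ in barycentric coordinates as $x=\alpha a+\beta b'+\sum_i\eta_iy_i$. For $0\le r\le1$, put $b(r)=(1-r)b+rb'$ and
$$T(r)=\operatorname{conv}\{a,b(r),y_1,\dots,y_{n-1}\}=\{x\in T'\mid\beta-\alpha\le r(\alpha+\beta)\}.$$
Then $T(0)=T$ and $T(1)=T'$. Each $x\in T'\setminus T$ satisfies
$$x=(\alpha+\beta)\,b(\rho(x))+\sum_i\eta_iy_i,\qquad\text{where }\ \rho(x)=\frac{\beta-\alpha}{\beta+\alpha}\in(0,1].\tag{1}$$

**Theorem 4** *Let $n\ge3$. There is a quasiconvex function $f:\mathbb R^n\to\mathbb R$ with bounded sublevel sets such that*

(i) *$\partial^{GP}f(x)=\emptyset$ for every $x\in\mathbb R^n$;*

(ii) *$f$ has no local minimizer, and hence is essentially quasiconvex;*

(iii) *every $x\in\mathbb R^n$ is the unique minimizer of $f$ over some closed ball of radius 1.*

*Proof* **Construction.** Let $K_m$ be $T_m$ with its vertices removed. The sets $K_m$ are convex and increase with $m$. By Lemma 3, their union is $\mathbb R^n$ and their intersection is empty. Hence the sets $K_{m+1}\setminus K_m$ partition $\mathbb R^n$.

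Fix $m$, and write $T,T',K,K'$ for $T_m,T_{m+1},K_m,K_{m+1}$. On $K'\setminus K$, define $f=2m+g$, where
$$g(x)=\begin{cases}
\rho(x)&\text{if }x\in\operatorname{int}T',&\text{(A)}\\
1+\beta&\text{if $x$ lies on an open edge }(y_i,b'),&\text{(B)}\\
1&\text{otherwise.}&\text{(C)}
\end{cases}$$
The vertices of $T$ lie in $\operatorname{bd}T'$, so points of type (A) lie outside $T$ and satisfy $0<g<1$. The open edges $(y_i,b')$ lie entirely in $K'\setminus K$, and $1<g<2$ on them. Therefore, for $0\le r<2$,
$$L(f,\le,2m+r)=A_r:=K\cup\{x\in K'\setminus K\mid g(x)\le r\}.$$
In particular, all sublevel sets are bounded.

**Quasiconvexity.** If $0\le r<1$, then $A_r=K\cup(T(r)\cap\operatorname{int}T')$. Both parts are convex. If $z\in K$ and $x\in T(r)\cap\operatorname{int}T'$, then $(z,x]\subset T(r)\cap\operatorname{int}T'$. So $A_r$ is convex.

If $1\le r<2$, then $A_r$ is obtained from $K'$ by deleting the points of the open edges $(y_i,b')$ with $\beta>r-1$. Let $x,z\in A_r$ and $w\in(x,z)$. Then $w\in K'$. If $w\in(y_i,b')$, then $x,z\in[y_i,b']$, because an edge is a face. Neither point is a vertex, so both satisfy $\beta\le r-1$, and hence so does $w$. Thus $w\in A_r$ in all cases.

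**Proof of (i).** Let $x\in K'\setminus K$. Put $P=T(\rho(x))$ in case (A), and $P=T'$ in cases (B) and (C). The definition of $g$ gives
$$K\cup\operatorname{int}P\subset L_x,\qquad x\in L(f,\le,f(x))\subset P.\tag{2}$$
Let $G$ be the smallest face of $P$ containing $x$. By Lemma 1, it suffices to show that $G$ meets $L_x$.

In case (A), all the weights in (1) are positive, so $G=\operatorname{conv}\{b(\rho(x)),y_1,\dots,y_{n-1}\}$. Since $n\ge3$, this face contains $(y_1+y_2)/2\in K$.

In case (B), $G=[y_i,b']$. The points of $(y_i,x)$ have a smaller coordinate $\beta$, so they belong to $L_x$.

In case (C), $G$ is neither a vertex nor one of the edges $[y_i,b']$. If $G$ has two vertices other than $b'$, their midpoint belongs to $K$. Otherwise $G=[a,b']$, which contains $(a+b)/2\in K$.

**Proof of (ii) and (iii).** By (2), $x\in P\subset\operatorname{cl}L_x$, which gives (ii). Also $x\in\operatorname{bd}P$, because $x\notin L_x$. Take a hyperplane supporting $P$ at $x$, and the unit ball tangent to it at $x$ from the other side. This ball meets $P$ only at $x$, so (2) gives (iii). ∎

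**Corollary 1** *Let $f$ be as in Theorem 4, and let $F$ be any convex set with $S\ne\emptyset$. Then the optimality condition in Theorem 1 (ii) fails at every solution, and $S_1=\dots=S_6=\emptyset$.*

*Proof* The optimality condition and membership in any $S_i$ each require a subgradient at some point. ∎

The restriction $n\ge3$ is necessary.

**Theorem 5** *The following statements hold.*

(i) *For every quasiconvex $f:\mathbb R^2\to\mathbb R$, the set $D(f)$ is unbounded.*

(ii) *There is an essentially quasiconvex $f:\mathbb R^2\to\mathbb R$ with bounded sublevel sets for which $D(f)$ is countable.*

*Proof* (i) Let $\Delta$ be any triangle. We find a point of $D(f)$ outside $\operatorname{int}\Delta$. Let $\mu$ be the largest value of $f$ at a vertex of $\Delta$, so that $f\le\mu$ on $\Delta$. Recall that every proper convex subset of the plane misses an open half-plane.

Suppose first that $f\le\mu$ everywhere. Then $L(f,<,\mu)$ misses an open half-plane $U$. Since $f=\mu$ on $U$, we have $U\subset D(f)$.

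Otherwise $f>\mu$ on an open half-plane. Choose a point $x$ in it with $x\notin E(f)$. Then $\Delta\subset L_x$, and we are done if $x\in D(f)$. If $x\notin D(f)$, choose by separation $v\ne0$ with $\langle v,y-x\rangle\le0$ on $L_x$. The set $M$ of Lemma 2 is then nonempty. It lies in a line through $x$, and $x\notin\operatorname{aff}M$, so $M$ is a single point $y$.

Now $L_y\subset L_x\setminus M$ and $\langle v,y\rangle=\langle v,x\rangle$. Hence $v\in\partial^{GP}f(y)$. Since $y$ lies on a line supporting $L_x\supset\Delta$, it is not in $\operatorname{int}\Delta$.

(ii) Use Lemma 3 with $n=2$. Put $f(0)=0$. On $T'\setminus T=T_{m+1}\setminus T_m$, put $f=e^{m+g}$, where $g=1$ on $(b,b']$ and $g=\rho$ elsewhere. For $0\le r<1$,
$$L(f,\le,e^{m+r})=T\cup\big(T(r)\setminus[a,b']\big).$$
This set is convex. Indeed, if an open segment between two of its points meets the edge $[a,b']$, then both endpoints lie on that edge, and hence in $T$.

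Let $x\in T'\setminus T$ and $P=T(g(x))$. Then $x\in P$ and $T\cup\operatorname{int}P\subset L_x$. So $0$ is the only local minimizer. If $x\notin[a,b']$, the smallest face of $P$ containing $x$ contains $y_1\in T$, by (1). If $x\in(b,b')$, that face contains $a\in T$. By Lemma 1, $D(f)$ contains only vertices of the triangles $T_m$. ∎

## 4 Lower semicontinuous functions

Lower semicontinuity is the usual assumption for the existence of solutions. We prove two lower bounds under it, and then show that both are sharp. The first proof starts from the farthest-point argument familiar from Straszewicz's theorem on exposed points.

**Theorem 6** *Let $f:\mathbb R^n\to\mathbb R$ be lsc and quasiconvex. Then $\mathcal H^1(D(f))=\infty$. If $z$ is a global minimizer of $f$, then $D(f)$ meets every sphere centered at $z$, and*
$$\mathcal H^1(\{x\in D(f)\mid\|x-z\|\le r\})\ge r\qquad\text{for all }r>0.$$

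*Proof* Suppose that $z$ is a global minimizer, and let $x$ minimize $f$ over a sphere centered at $z$. The convex set $L_x$ misses the sphere, and it is empty or contains $z$. So it lies in the open ball, and $x-z\in\partial^{GP}f(x)$. The measure bounds follow because $x\mapsto\|x-z\|$ is 1-Lipschitz.

Now suppose that $\mu=\inf f\in[-\infty,\infty)$ is not attained. For $t>\mu$, the lineality space of the nonempty closed convex set $C_t=L(f,\le,t)$ is nondecreasing in $t$. Hence there is $t_0>\mu$ such that $C_{t_0}\ne\mathbb R^n$ and all $C_t$ with $\mu<t\le t_0$ have the same lineality space $V$.

The set $C=C_{t_0}\cap V^\perp$ contains no line, and $V^\perp\ne\{0\}$. So there is a unit vector $u\in V^\perp$ with $\langle u,d\rangle<0$ for every nonzero recession direction $d$ of $C$. Fix a point $w\in C$, and let $c\le\langle u,w\rangle$. The set $\{y\in C\mid\langle u,y\rangle\ge c\}$ is nonempty and compact. Let $x'$ minimize $f$ over it.

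The point $x'$ minimizes $f$ over the whole half-space $\{y\mid\langle u,y\rangle\ge c\}$. Indeed, if a point $y$ of the half-space had $f(y)<f(x')$, its projection onto $V^\perp$ would lie in the half-space and in $C_{f(y)}\cap C$.

Since $\mu$ is not attained, there is $y\in L_{x'}$, and necessarily $\langle u,y\rangle<c$. The segment $[y,x']$ contains a point $x$ with $\langle u,x\rangle=c$. Quasiconvexity gives $f(x)\le f(x')$, so $u\in\partial^{GP}f(x)$. Thus the image of $D(f)$ under the 1-Lipschitz map $\langle u,\cdot\rangle$ contains a half-line. ∎

**Theorem 7** *Let $f$ be lsc and essentially quasiconvex, with bounded sublevel sets and at most countably many points of discontinuity. Let $t>\min f$ be a value of $f$, and put $C=L(f,\le,t)$. Then $\mathcal H^{n-2}(D(f)\cap\operatorname{bd}C)>0$.*

*Proof* Put $L=L(f,<,t)$. Essential quasiconvexity gives $C=\operatorname{cl}L$. Every point of $Y=L\cap\operatorname{bd}C$ is a point of discontinuity, so $Y$ is countable. Since $C$ has more than one point, $L$ is uncountable. Hence $\operatorname{int}C\ne\emptyset$.

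A hyperplane supporting $C$ meets $L$ in a convex subset of $Y$, hence in at most one point. It follows that $Y\subset D(f)$. Put $X=\operatorname{bd}C\setminus D(f)$. Each $x\in X$ has $f(x)=t$, and every hyperplane supporting $C$ at $x$ contains exactly one point of $Y$.

For $y\in Y$, let $X_y$ be the closed set of points of $\operatorname{bd}C$ that share a supporting hyperplane with $y$. These sets cover $X$, and they are pairwise disjoint on $X$. To see the latter, let $x\in X\cap X_y\cap X_{y'}$, with corresponding outer normals $v$ and $v'$. Then $v+v'$ is a nonzero outer normal at $x$. Its supporting hyperplane contains a point of $Y$, and that point lies in both original hyperplanes. So it equals both $y$ and $y'$.

Suppose that $\mathcal H^{n-2}(D(f)\cap\operatorname{bd}C)=0$. Then $X$ is dense in $\operatorname{bd}C$. Moreover, any two points $p,q\in X$ are joined by an arc in $X$. Indeed, identify $\operatorname{bd}C$ with a sphere by a bi-Lipschitz map, and project stereographically from $q$ onto $\mathbb R^{n-1}$. The rays from the image of $p$ that meet the image of $D(f)\cap\operatorname{bd}C$ have an $\mathcal H^{n-2}$-null set of directions. Any other ray gives the required arc.

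By Theorem 3, each such arc lies in a single $X_y$. Hence $X\subset X_y$ for one $y$, and so $\operatorname{bd}C=X_y$. But a ray from $y$ through an interior point of $C$ leaves $C$ at a point outside $X_y$. This is a contradiction. ∎

**Theorem 8** *Let $1\le k\le n-1$. There is an lsc essentially quasiconvex function $f:\mathbb R^n\to\mathbb R$ with compact sublevel sets such that*

(i) *$D(f)$ contains the coordinate axes, and each point of $D(f)$ has at most $k$ nonzero coordinates;*

(ii) *$f$ is continuous outside a countable union of polytopes of dimension $n-k-1$.*

*Proof* For $m\in\mathbb Z$, let $I_m\subset\{1,\dots,n\}$ consist of the residues of $m+1,\dots,m+k$ modulo $n$. Define continuous functions $a_i:\mathbb R\to(0,\infty)$ as follows: $a_i(0)=1$, and on $[m,m+1]$ the function $\log a_i$ has slope 1 if $i\in I_m$ and slope 0 otherwise. Then $a_i(t+n)=e^ka_i(t)$. Put
$$p_t(x)=\sum_{i=1}^n\frac{|x_i|}{a_i(t)},\qquad C_t=\{x\mid p_t(x)\le1\}.$$
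For $x\ne0$, the function $t\mapsto p_t(x)$ is continuous and nonincreasing, with limits $\infty$ and $0$. Let $\tau(x)$ be the least $t$ with $p_t(x)=1$. Define
$$f(0)=0,\qquad f(x)=e^{\tau(x)}\quad(x\ne0).$$

We have $L(f,\le,e^t)=C_t$ and $L(f,\le,0)=\{0\}$. So $f$ is lsc and quasiconvex with compact sublevel sets. Continuity in $t$ gives $\operatorname{int}C_{\tau(x)}\subset L_x$ for $x\ne0$. Hence $0$ is the only local minimizer.

(i) Let $x=ce_i$ with $c\ne0$. Each $y\in L_x$ lies in some $C_s$ with $s<\tau(x)$, so $|y_i|\le a_i(s)<|c|$. Hence $x\in\partial^{GP}f(x)$. Also $0\in D(f)$.

Now let $x$ have more than $k$ nonzero coordinates, and let $t=\tau(x)\in(m,m+1]$. Choose $j\notin I_m$ with $x_j\ne0$. The vertex $y=\operatorname{sgn}(x_j)a_j(t)e_j$ belongs to the smallest face of $C_t$ containing $x$. Since $a_j(t)=a_j(m)$, we have $y\in C_m\subset L_x$. Lemma 1 gives $x\notin D(f)$.

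(ii) The function $f$ is usc at $0$, since $0\in\operatorname{int}C_s$ for all $s$. Likewise, it is usc at $x\ne0$ if $p_s(x)<1$ for all $s>\tau(x)$. At any other point $x$, we have $p_s(x)=1$ for all $s$ in a nondegenerate subinterval of some $[m,m+1]$. This forces
$$x_i=0\quad(i\in I_m),\qquad p_m(x)=1.$$
For each $m$, these conditions describe the relative boundary of a cross-polytope of dimension $n-k$. ∎

For $k=1$, the domain is exactly the union of the axes. Its length in the ball of radius $r$ about the minimizer is $2nr$. So both the dimension and the linear growth in Theorem 6 are optimal.

For $k=n-1$, the function has only countably many discontinuities, yet its domain lies in the coordinate hyperplanes. The domain meets each $\operatorname{bd}C_t$ in a set of finite $\mathcal H^{n-2}$ measure. So the dimension in Theorem 7 is optimal.

**Corollary 2** *Let $f$ be as in Theorem 8. Let $F$ be a nonempty compact convex set all of whose points have more than $k$ nonzero coordinates. Then $S\ne\emptyset$, but $S_1=\dots=S_6=\emptyset$.*

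*Proof* An lsc function attains its minimum on $F$, and $F\cap D(f)=\emptyset$. ∎

## 5 Semistrictly quasiconvex functions

For continuous quasiconvex functions, essential and semistrict quasiconvexity coincide (see [14, Section 2]). Without continuity they differ sharply. The first allows an empty domain, while the second preserves Theorem 1 outside a null set.

**Theorem 9** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and semistrictly quasiconvex, and let $E(f)$ be the set of Lemma 2. Then $\mathbb R^n\setminus D(f)\subset E(f)$. Moreover, if $F$ is convex and $S\not\subset E(f)$, then statements (ii) and (iii) of Theorem 1 hold for all $\bar x\in S$ and $x_0\in\operatorname{ri}S$.*

*Proof* Let $z\in S\setminus E(f)$. We first find a vector $v$ such that
$$\langle v,\cdot\rangle\text{ is constant on }S,\qquad v\in\partial^{GP}f(x)\cap(-N_F(x))\quad\text{for all }x\in S.\tag{3}$$

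If $L_z=\emptyset$, take $v=0$. Otherwise, separate the disjoint convex sets $L_z$ and $F$. This gives $v\ne0$ and $c$ with $\langle v,y\rangle\le c\le\langle v,x\rangle$ for all $y\in L_z$ and $x\in F$. Semistrict quasiconvexity gives $S\subset\operatorname{cl}L_z$, so $\langle v,\cdot\rangle=c$ on $S$.

Put $M=\{y\in L_z\mid\langle v,y\rangle=c\}$. If $y\in M$, then $[y,z)\subset M$, so $z\in\operatorname{aff}M$. This contradicts Lemma 2. Hence $M=\emptyset$, which proves (3).

Taking $F=\{z\}$ with any $z\notin E(f)$ proves the first assertion. In general, (3) shows that the optimality condition is necessary. It is sufficient directly from the definitions.

Next, $f$ is essentially quasiconvex, since $x\in\operatorname{cl}L_x$ whenever $L_x\ne\emptyset$. So (3) and Theorem 1 (i) give $S\subset S_i$ for every $i$. Conversely, each $x\in S_i$ has some $w\in\partial^{GP}f(x)$ with $\langle w,s-x\rangle\ge0$, where $s=\bar x$ or $s=x_0$. Hence $f(x)\le f(s)$, and $x\in S$. ∎

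*Example 1* The dimension of the exceptional set cannot be lowered. Put $f(x)=x_1+2\operatorname{sgn}x_1$ if $x_1\ne0$, and $f(x)=\arctan x_2$ if $x_1=0$. On every line, $f$ is constant or strictly monotone, so Theorem 9 applies. If $x_1\ne0$, then $e_1\in\partial^{GP}f(x)$. If $x_1=0$, then $L_x$ contains both the half-space $\{y\mid y_1<0\}$ and the point $x-e_2$, so $\partial^{GP}f(x)=\emptyset$. Thus $\mathbb R^n\setminus D(f)$ is a hyperplane.

## 6 Comparisons

The closest earlier result is Example 1 of Suzuki and Kuroiwa [14]. There, the only line supporting a strict sublevel set at a solution also meets that set, and the level sets turn about a point. Our constructions use both ideas. The obstruction is a failure of even convexity of strict sublevel sets; see [2] for that notion. What is new is that the obstruction can occur at all points simultaneously, together with the matching lower bounds.

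The characterizations in [15] use the Martínez-Legaz subdifferential
$$\partial^Mf(x)=\{(v,t)\mid\langle v,x\rangle\ge t,\ \inf\{f(y)\mid\langle v,y\rangle\ge t\}\ge f(x)\}.$$
If $(v,t)\in\partial^Mf(x)$, then $v\in\partial^{GP}f(x)$. Conversely, if $v\in\partial^{GP}f(x)$, then $(v,\langle v,x\rangle)\in\partial^Mf(x)$. So the two domains coincide, and all our bounds and examples for $D(f)$ apply to $\partial^Mf$. The subdifferentials of Gutiérrez and Plastria [7, 8] are contained in $\partial^{GP}f$, so they offer no remedy either.

Crouzeix's theorem on almost everywhere differentiability [1, 9] does not conflict with Theorem 4. Outside the null set $\bigcup_m\operatorname{bd}T_m$, our function is locally linear-fractional with nonzero gradient. The gradient fails to be a subgradient because the tangent hyperplane contains points of smaller value away from the point of tangency.

## 7 Conclusion

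Without upper semicontinuity, an essentially quasiconvex objective on $\mathbb R^n$, $n\ge3$, can violate the optimality condition and all six characterizations of [14] on every convex feasible set that has a solution. In the plane, the smallest possible domain of the subdifferential is countably infinite. Under lower semicontinuity, its smallest possible Hausdorff dimension is one. For quasiconvex and semistrictly quasiconvex objectives, the results of [14] hold as soon as one solution avoids a fixed set of $\sigma$-finite $\mathcal H^{n-1}$ measure.

We have not determined whether, for $k\ge2$, condition (ii) of Theorem 8 forces the whole domain to have dimension at least $k$.

## References

1. Crouzeix, J. P.: Some differentiability properties of quasiconvex functions on $\mathbb R^n$. In: Optimization and Optimal Control. Lecture Notes in Control and Inform. Sci. 30, 9–20. Springer (1981)
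2. Daniilidis, A., Martínez-Legaz, J. E.: Characterizations of evenly convex sets and evenly quasiconvex functions. J. Math. Anal. Appl. 273, 58–66 (2002)
3. Ewald, G., Larman, D. G., Rogers, C. A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20 (1970)
4. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
5. Ivanov, V. I.: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018)
6. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
7. Penot, J. P.: Characterization of solution sets of quasiconvex programs. J. Optim. Theory Appl. 117, 627–636 (2003)
8. Penot, J. P., Zălinescu, C.: Elements of quasiconvex subdifferential calculus. J. Convex Anal. 7, 243–269 (2000)
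9. Rabier, P. J.: Differentiability of quasiconvex functions on separable Banach spaces. arXiv:1301.2852 (2013)
10. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press (2014)
11. Sierpiński, W.: Un théorème sur les continus. Tôhoku Math. J. 13, 300–303 (1918)
12. Suzuki, S.: Optimality conditions and constraint qualifications for quasiconvex programming. J. Optim. Theory Appl. 183, 963–976 (2019)
13. Suzuki, S.: Karush-Kuhn-Tucker type optimality condition for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 79, 191–202 (2021)
14. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
15. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
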